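# Trading Local Work for Communication in Decentralized Optimization with Mixed Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal methods for decentralized problems with affine constraints come with one bound on matrix multiplications and one on communication rounds. We ask how many rounds can be saved by multiplying more. We attach to the constraints a function $\kappa(t)$, their condition number after $t$ local multiplications. On a network of diameter $\Delta$ and for any $t\ge1$, it suffices to use $t\sqrt{\kappa(t)}$ multiplications and $\Delta\sqrt{\kappa(t)}$ rounds, times the usual factor $\sqrt{\kappa_f}\log(1/\varepsilon)$. We prove that this whole curve is minimax optimal up to constants on every network, even for randomized algorithms with unlimited messages. In particular, the two costs cannot in general be minimized simultaneously. The same curve is optimal for nonsmooth convex objectives.

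## 1. Introduction

The $n\ge2$ nodes of a connected graph of diameter $\Delta$ jointly solve the problem of Yarmoshik et al. (2026),

$$
\min_{x_1,\dots,x_n,\tilde x}\ \sum_{i=1}^n f_i(x_i,\tilde x)\quad\text{s.t.}\quad \sum_{i=1}^n(A_ix_i-b_i)=0,\quad C_ix_i=c_i,\quad \widetilde C_i\tilde x=\tilde c_i. \tag{P}
$$

Node $i$ has a first-order oracle for $f_i$ and can multiply vectors by its own matrices. Three special cases are central.

**Shared Variable Constraints (S).** There is only the variable $\tilde x$, subject to $\widetilde C_i\tilde x=\tilde c_i$.

**Coupled Constraints (C).** There are only the variables $x_i$, subject to $\sum_i(A_ix_i-b_i)=0$.

**Coupled and Local Constraints (C&L).** This is (C) together with $C_ix_i=c_i$.

Yarmoshik et al. (2026) treat the private matrices of (S) and (C&L) in opposite ways. For (C&L) they fully precondition $C_i$ between communications. For (S) they note that local preconditioning is possible, but that it cannot improve their worst-case bound. This raises a question: *which pairs of multiplication and communication budgets suffice?* We show that their two methods sit at opposite ends of one optimal curve.

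**Related Work.** For **consensus constraints**, one algorithm minimizes both gradient calls and rounds (Scaman et al., 2017; Kovalev et al., 2020). Sliding (Lan, 2016) gives simultaneous optimality elsewhere too, for example under Hessian similarity (Kovalev et al., 2022). Arjevani and Shamir (2015) bound the number of rounds when local work is free. Woodworth et al. (2021) count both resources for stochastic gradients and find that one of two extreme methods is always nearly optimal.

For **affine constraints**, the closest results are those in Table 1 and the bound of Rogozin et al. (2022) for identical matrices. Obzherin et al. (2026) let $\tilde x$ enter the coupled constraint, remove a logarithm in the smooth convex case, and leave matching nonsmooth bounds open. The lower bounds in this line of work treat each resource separately and assume that iterates stay in a linear span.

**Local preconditioning** is well established. Azizan-Ruhi et al. (2017) use exact local projections, and Velasevic et al. (2023) compare them with gradient methods. Averaging regularized local inverses is the idea of DANE (Shamir et al., 2014). Our algorithms use polynomial versions of these devices. Our main contribution is to show that nothing better is possible at any level of local work.

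**Our Contributions.**

- A family of algorithms for (S), (C), (C&L) and (P), with matching lower bounds along the whole trade-off curve.
- A proof that simultaneous optimality fails on simple problem classes, and a condition under which it holds.
- The same tight curve for nonsmooth convex objectives.

| Problem | Mat. | Comm. | Depth $t$ | Paper |
|---|---|---|---|---|
| (S) | $\sqrt{\hat\kappa_{\widetilde C^\top}}$ | $\sqrt{\hat\kappa_{\widetilde C^\top}\kappa_W}$ | $1$ | Yarmoshik et al. (2026) |
| (C) | $\sqrt{\hat\kappa_A}$ | $\sqrt{\hat\kappa_A\kappa_W}$ | $1$ | Yarmoshik et al. (2024) |
| (C&L) | $\sqrt{\tilde\kappa_{AC}\kappa_C}$ | $\sqrt{\tilde\kappa_{AC}\kappa_W}$ | $\sqrt{\kappa_C}$ | Yarmoshik et al. (2026) |
| All three | $t\sqrt{\kappa(t)}$ | $\Delta\sqrt{\kappa(t)}$ | any | Theorems 4.3 and 4.4 |

*Table 1. Smooth strongly convex complexity, without the factor $\sqrt{\kappa_f}\log(1/\varepsilon)$.*

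**Notation.** The smallest positive eigenvalue and singular value are $\lambda_{\min^+}$ and $\sigma_{\min^+}$. The orthogonal projector onto $\mathcal L$ is $P_{\mathcal L}$. We put $\mathbf A'=(A_1\ \cdots\ A_n)$, $\mathbf C=\operatorname{diag}(C_i)$ and $\|x\|_X^2=x^\top Xx$. The constants $c,C_0>0$ and those in $O$, $\Omega$, $\Theta$ are absolute.

**Paper Organization.** Section 2 recalls the basic methods, and Section 3 fixes the model. Sections 4 and 5 state the smooth and nonsmooth results. The proofs are in the appendices.

## 2. Methods for Affine Constraints

Give each node its own copy of $\tilde x$ and stack all variables into $x$. Each problem then minimizes a separable function $F(x)$ over a nonempty affine set $\mathcal F$. Let $x^*$ be a solution and $\mathcal F_0=\mathcal F-x^*$. Call $K\succeq0$ *well conditioned* if $\ker K=\mathcal F_0$ and its positive eigenvalues lie in $[1/4,1]$.

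### 2.1. Smooth Objectives

Let each $f_i$ be $L_f$-smooth and $\mu_f$-strongly convex, with $\kappa_f=L_f/\mu_f\ge2$. Let $\|x^*\|\le R$ and $\|\nabla F(x^*)\|\le L_fR$. The goal is $\|\hat x-x^*\|^2\le\varepsilon R^2$, where $\varepsilon\le c\kappa_f^{-2}$. Put $T=\sqrt{\kappa_f}\ln(1/\varepsilon)$.

**Theorem 2.1** (Salim et al., 2022, Proposition 1, for the matrix $K^{1/2}$). *For well-conditioned $K$, APAPC reaches this goal with $O(T)$ evaluations of $\nabla F$ and of $x\mapsto K(x-x^*)$.*

### 2.2. Non-Smooth Objectives

Let $F$ be convex and $M$-Lipschitz, and let $\|x^*\|\le R$. The goal is $F(\hat x)-F(x^*)\le\varepsilon$ and $M\operatorname{dist}(\hat x,\mathcal F)\le\varepsilon$, where $\varepsilon\le cMR$. Here we put $T=MR/\varepsilon$.

**Theorem 2.2** (Lan, 2016). *Let $g$ be convex and $L$-smooth, with $LR^2\ge\varepsilon$. Gradient sliding returns $\hat x$ with $(F+g)(\hat x)\le(F+g)(u)+\varepsilon$ for all $\|u\|\le R$. It uses $N=O(\sqrt{LR^2/\varepsilon})$ gradients of $g$ and $O(N+M^2R^2/\varepsilon^2)$ subgradients of $F$.*

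Apart from these evaluations, both methods only form linear combinations, which need no communication.

### 2.3. Chebyshev Acceleration

For $t\ge1$ there is a polynomial $p_t$ of degree $O(t)$ with

$$
\tfrac12\le(1+t^2\lambda)\,p_t(\lambda)\le1\qquad(0\le\lambda\le1). \tag{1}
$$

Indeed, a scaled Chebyshev polynomial $\psi$ of degree $O(t)$ has $\psi(0)=1$ and $|\psi|\le1/3$ on $[1,1+t^2]$. Take $p_t(\lambda)=\frac34(1-\psi(z))/z$ with $z=1+t^2\lambda$.

## 3. Computational Model and Existing Condition Numbers

**Definition 3.1.** An algorithm with budgets $(N_f,N_M,N_W)$ consists of local phases separated by $N_W$ communication rounds.

- In a round, neighbours exchange arbitrary messages.
- In a phase, each node computes freely, with shared randomness. It may query $f_i$ and multiply any vectors by its matrices and their transposes.
- Each node queries $f_i$ at most $N_f$ times in total.
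- The length of a phase is the largest number of multiplications made by one node in it. The lengths sum to at most $N_M$.

The budgets do not depend on the dimensions. The nodes know the graph, their right-hand sides and the spectral parameters of the problem. An algorithm *solves* an instance if it reaches the goal with probability at least $1/2$.

We scale the constraints so that $\max_i\|\widetilde C_i\|\le1$ in (S), $\max_i\|A_i\|\le1$ in (C), and $\|\mathbf A'\|,\|\mathbf C\|\le1$ in (C&L). The numbers in Table 1 are

$$
\hat\kappa_A=\frac{\max_i\|A_i\|^2}{\lambda_{\min^+}(\frac1n\sum_iA_iA_i^\top)},\qquad
\tilde\kappa_{AC}=\frac{n\max_i\|A_i\|^2}{\sigma_{\min^+}^2(\mathbf A'P_{\ker\mathbf C})},\qquad
\kappa_C=\frac{\|\mathbf C\|^2}{\sigma_{\min^+}^2(\mathbf C)},
$$

with $\tilde\kappa_{AC}=1$ if $\mathbf A'P_{\ker\mathbf C}=0$. Replacing $A_i$ by $\widetilde C_i^\top$ in $\hat\kappa_A$ gives $\hat\kappa_{\widetilde C^\top}$. Finally, $\kappa_W=\lambda_{\max}(W)/\lambda_{\min^+}(W)$ for a gossip matrix $W$.

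We sum vectors along a spanning tree, in $O(\Delta)$ rounds. One always has $\Delta=O(\sqrt{\kappa_W}\log n)$ (Chung et al., 1994), and $\Delta=\Theta(\sqrt{\kappa_W})$ for the Laplacian of a path.

## 4. Optimal Trade-offs for Smooth Strongly Convex Problems

### 4.1. The Condition Profile

Put $\Phi_t(H)=t^2H(I+t^2H)^{-1}$. In (S) and (C), call a node *active* if its matrix is nonzero, and let $\operatorname{avg}$ denote the average over active nodes.

**Definition 4.1.** The *profile* $\kappa(t)$, for $t\ge1$, is defined as follows.

For (S), let $H_i=\widetilde C_i^\top\widetilde C_i$ and
$$\kappa(t)=1/\lambda_{\min^+}\big(\operatorname{avg}\Phi_t(H_i)\big).$$

For (C&L), let
$$\kappa(t)=2/\lambda_{\min^+}\big(\mathbf A'^\top\mathbf A'+\Phi_t(\mathbf C^\top\mathbf C)\big).$$

For (C), let $H_i=A_iA_i^\top$, $S=\operatorname{avg}H_i$, $\mu=\lambda_{\min^+}(S)$ and $Y_u=\operatorname{avg}(I+u^2H_i)^{-1}$. Then
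$$\kappa(t)=\frac{u^{-2}+\lambda_{\max}(Y_uS)}{\mu},\qquad u=\min\{t,\mu^{-1/2}\}.$$

In (S), the limit $\kappa(\infty)$ depends only on the subspaces $\ker\widetilde C_i$, and not on the equations describing them. In (C), the profile falls when the $H_i$ resemble one another. It ends at a value of at most 2 when they are equal.

Call $k:[1,\infty)\to[1,\infty)$ *admissible* if $k(t)$ is nonincreasing and $t^2k(t)$ is nondecreasing. For (C), we also require $k$ to be constant for $t\ge\sqrt{k(1)}$. Admissible functions are continuous.

**Lemma 4.2** (**new**, Appendix A). *Every profile is admissible. If the scaling in Section 3 holds with equality, then $\kappa(1)\le2\hat\kappa_{\widetilde C^\top}$ for (S), $\kappa(1)\le2\hat\kappa_A$ for (C), and $\kappa(\sqrt{\kappa_C})\le12\tilde\kappa_{AC}$ for (C&L).*

### 4.2. Complexity Bounds

The next two theorems hold for each of (S), (C) and (C&L), on every connected network.

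**Theorem 4.3** (**new**, Appendix B). *For every $t\ge1$, a deterministic algorithm whose messages are single vectors solves the problem with*
$$
N_f=O(T),\qquad N_M=O\big(t\sqrt{\kappa(t)}\,T\big),\qquad N_W=O\big(\Delta\sqrt{\kappa(t)}\,T\big).
$$
*In (C&L), only $O(\sqrt{\kappa(t)}\,T)$ multiplications involve $A_i$.*

By Lemma 4.2, this contains the first three rows of Table 1, with $\Delta$ in place of $\sqrt{\kappa_W}$.

**Theorem 4.4** (**new**, Appendix C). *Let $k$ be admissible. Suppose that an algorithm solves every instance whose profile is at most $C_0k$. Then, whatever $N_f$ is, there is a single $t\ge1$ for which both*
$$
N_M=\Omega\big(t\sqrt{k(t)}\,T\big)\qquad\text{and}\qquad N_W=\Omega\big(\Delta\sqrt{k(t)}\,T\big).
$$

Suppose that a round takes as long as $\tau\ge1/\Delta$ multiplications. Admissibility gives $(t+\tau\Delta)\sqrt{k(t)}\ge\tau\Delta\sqrt{k(\tau\Delta)}$ for all $t$. The least possible value of $N_M+\tau N_W$ on the class is therefore
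$$\Theta\big(\tau\Delta\sqrt{k(\tau\Delta)}\,T\big).$$
It is attained at $t=\tau\Delta$, whatever the profile.

### 4.3. Simultaneous Optimality

The trade-off already appears on classes defined by two ordinary condition numbers.

**Corollary 4.5** (**new**, Appendix C.6). *Let $\gamma\ge\alpha\ge\beta\ge C_0$.*

1. *Consider (S) where all active nodes have the same kernel, $\lambda_{\min^+}(\operatorname{avg}H_i)\ge1/\alpha$ and $\lambda_{\min^+}(H_i)\ge1/\gamma$. The pair $(N_M,N_W)/T$ can be of order $(\sqrt\alpha,\Delta\sqrt\alpha)$ or of order $(\sqrt\gamma,\Delta)$. Every algorithm for this class has*
$$N_W=\Omega(\Delta\sqrt\alpha\,T)\quad\text{or}\quad N_M=\Omega(\sqrt\gamma\,T).$$
2. *Consider (C) where $\mu\ge1/\alpha$ and $H_j\preceq\beta H_i$ for all active $i,j$. The pair can be of order $(\sqrt\alpha,\Delta\sqrt\alpha)$ or of order $(\sqrt{\alpha\beta},\Delta\sqrt\beta)$. Every algorithm for this class has*
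$$N_W=\Omega(\Delta\sqrt\alpha\,T)\quad\text{or}\quad N_M=\Omega(\sqrt{\alpha\beta}\,T).$$

On these classes, saving more than a constant factor in communication costs as much as full local preconditioning. No sliding method can combine the better entries of the two pairs.

For (S) and (C&L), such a conflict requires redundant equations.

**Theorem 4.6** (**new**, Appendix A). *Suppose that the row spaces of the $\widetilde C_i$ in (S), or those of $\mathbf A'$ and $\mathbf C$ in (C&L), form a direct sum. Then one algorithm has both $N_M=O(\sqrt{\kappa(1)}\,T)$ and $N_W=O(\Delta\sqrt{\kappa(\infty)}\,T)$.*

For (S), this combines the communication bound of exact local projections with the multiplication bound in the first row of Table 1.

### 4.4. Mixed Constraints

The feasible set of (P) is the product of a set of type (C&L) and a set of type (S). Appendix B builds a well-conditioned matrix for each factor. Their direct sum solves (P) at the sum of the two costs, with a separate depth $t$ for each. Both factors are special cases of (P), so Theorem 4.4 shows that the resulting budgets are optimal.

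## 5. Extension to Nonsmooth Optimization

**Theorem 5.1** (**new**, Appendices B and C). *In the setting of Section 2.2, Theorems 4.3 and 4.4 hold with $T=MR/\varepsilon$, and with $N_f=O(T^2)$ in the upper bound. If $\frac{\mu_f}2\|x\|^2$ is added to $F$ and $\varepsilon\le cM^2/\mu_f$, the lower bound holds with $T=M/\sqrt{\mu_f\varepsilon}$.*

For (S) and (C) on paths, the proof also gives $N_M=\Omega(\sqrt{\hat\kappa}\,T)$ and $N_W=\Omega(\sqrt{\hat\kappa\kappa_W}\,T)$, where $\hat\kappa$ is the mixed condition number of Section 3. These are the orders of the nonsmooth upper bounds of Yarmoshik et al. (2026).

## 6. Conclusion

The profile determines the exchange rate between local multiplications and communication. The optimality is minimax over each profile class, so an instance with further structure may be easier. For example, our profile for (C&L) does not use similarity among the $A_i$. Including it would lead to a trade-off among three resources, which we have not determined.

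## References

- Arjevani, Y., Shamir, O. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Azizan-Ruhi, N., Lahouti, F., Avestimehr, S., Hassibi, B. Distributed solution of large-scale linear systems via accelerated projection-based consensus. arXiv:1708.01413, 2017.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S. Query lower bounds for log-concave sampling. FOCS, 2023.
- Chung, F., Faber, V., Manteuffel, T. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math., 1994.
- Kovalev, D., Salim, A., Richtárik, P. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. NeurIPS, 2020.
- Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A., Scutari, G. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.
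- Lan, G. Gradient sliding for composite optimization. Math. Program., 2016.
- Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- Obzherin, E., et al. Decentralized optimization with cross-coupled mixed affine constraints. arXiv:2609.33021, 2026.
- Rogozin, A., Yarmoshik, D., Kopylova, K., Gasnikov, A. Decentralized strongly-convex optimization with affine constraints: primal and dual approaches. OPTIMA, 2022.
- Salim, A., Condat, L., Kovalev, D., Richtárik, P. An optimal algorithm for strongly convex minimization under affine constraints. AISTATS, 2022.
- Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- Shamir, O., Srebro, N., Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- Velasevic, B., Parasnis, R., Brinton, C., Azizan, N. Distributed linear solvers and data heterogeneity. arXiv:2304.10640, 2023.
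- Woodworth, B., Bullins, B., Shamir, O., Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
- Yarmoshik, D., et al. Decentralized optimization with coupled constraints. arXiv:2407.02020, 2024.
- Yarmoshik, D., Nguyen, N. T., Rogozin, A., Gasnikov, A. Complexity of decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.

## A. Proofs of Lemma 4.2 and Theorem 4.6

**Lemma 4.2.** As $t$ grows, $\Phi_t(H)$ increases, $\Phi_t(H)/t^2$ decreases, and the kernel stays fixed. Likewise $Y_u$ decreases and $u^2Y_u$ increases. We have $\kappa\ge1$ because $\Phi_t\preceq I$, and because $u^{-2}\ge\mu$ in (C).

In (C) we also have $1/\mu\le\kappa(1)\le2/\mu$. Hence the profile is constant beyond $\sqrt{\kappa(1)}$, and $\kappa(1)\le2\hat\kappa_A$. The bound for (S) follows from $H/2\preceq\Phi_1(H)\preceq H$.

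For (C&L), write $x\perp\mathcal F_0$ as $y+v$ with $y\in\ker\mathbf C$ and $v\perp\ker\mathbf C$. Then $y\perp\ker(\mathbf A'P_{\ker\mathbf C})$. Since $1=\|\mathbf A'\|^2\le n\max_i\|A_i\|^2$,
$$\|y\|^2\le\tilde\kappa_{AC}\|\mathbf A'y\|^2\le2\tilde\kappa_{AC}\big(\|\mathbf A'x\|^2+\|v\|^2\big).$$
So $\|x\|^2\le3\tilde\kappa_{AC}(\|\mathbf A'x\|^2+\|v\|^2)$. At $t=\sqrt{\kappa_C}$ we have $\|v\|^2\le2x^\top\Phi_t(\mathbf C^\top\mathbf C)x$, which gives the claim. ∎

**Theorem 4.6.** Suppose that the images of matrices $X_j\succeq0$ form a direct sum, and that $v=\sum_j v_j$ with $v_j\in\operatorname{Im}X_j$. Then $v^\top(\sum_j X_j)^+v=\sum_j v_j^\top X_j^+v_j$. In our case the images do not depend on $t$, and $\Phi_t(H)^+=P_{\operatorname{Im}H}+t^{-2}H^+$.

Thus $\kappa(t)$ is a maximum of functions $a+b/t^2$ with $a,b\ge0$. It follows that $\kappa(t)\le\kappa(\infty)+\kappa(1)/t^2$. Apply Theorem 4.3 with $t^2=\kappa(1)/\kappa(\infty)$. ∎

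## B. Proof of the Upper Bounds

Let $k\ge\kappa(t)$ be a number known to the nodes. We first construct $G\succeq0$ with kernel $\mathcal F_0$ and positive spectrum in $[1/(4k),1]$. Put $\phi(H)=t^2Hp_t(H)$. By (1), $\frac12\Phi_t(H)\preceq\phi(H)\preceq\Phi_t(H)$.

**Shared variable constraints.** With $\Pi=\frac1n\mathbf 1\mathbf 1^\top$, take
$$G=(I-\Pi)\otimes I+\Pi\otimes\operatorname{avg}\phi(H_i).$$

**Coupled and local constraints.** Take $G=\frac12\big(\mathbf A'^\top\mathbf A'+\phi(\mathbf C^\top\mathbf C)\big)$.

In these two cases the required properties follow directly from Definition 4.1.

**Coupled constraints.** Let $n_a$ be the number of active nodes. Take
$$G=\frac{\mathbf A'^\top\hat Y\mathbf A'}{n_a\mu k},\qquad \hat Y=\operatorname{avg}p_u(H_i).$$
By (1) and the operator convexity of the inverse, $\frac12(I+u^2S)^{-1}\preceq\hat Y\preceq Y_u$. Hence $\ker G=\ker\mathbf A'$. The positive eigenvalues of $\mu kG$ are those of $S^{1/2}\hat YS^{1/2}$. They are at least $\mu/(2+2u^2\mu)\ge\mu/4$ and at most $\lambda_{\max}(Y_uS)\le\mu k$.

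In every case, applying $G$ takes $O(t)$ multiplications and at most two sums over the network. The same holds for $G(x-x^*)$, because $x^*$ enters only through the known right-hand sides.

By (1), $K=4kG\,p_{2\sqrt k}(G)$ is well conditioned. Evaluating $K(x-x^*)$ takes $O(\sqrt k)$ applications of $G$. Theorem 2.1 now proves Theorem 4.3.

For nonsmooth $F$, apply Theorem 2.2 with $g(x)=\frac{4M^2}{\varepsilon}\|x-x^*\|_K^2$ and compare with $x^*$. This takes $O(T)$ evaluations of $K$. With $\delta=\operatorname{dist}(\hat x,\mathcal F)$ we obtain
$$-M\delta\le F(\hat x)-F(x^*)\le\varepsilon-M^2\delta^2/\varepsilon.$$
Therefore $M\delta\le2\varepsilon$, and it remains to halve $\varepsilon$. ∎

## C. Proof of the Lower Bounds

We start from the chain of Nesterov (2004), split across a network as in Scaman et al. (2017). Each coordinate of the chain is replaced by a long path. Every stretch of this path can be crossed either by one trip across the network or by $s$ local multiplications.

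### C.1. Example graph

Choose two disjoint sets of nodes $\mathcal V_1,\mathcal V_2$ of equal size, called *sides*, at distance $D$ from each other. Only these nodes have constraints. For (C&L), the sides are single nodes. The two ends of a diameter give $D=\Delta$.

A *carrier* is a node that holds variables. All nodes are carriers in (S), and only the sides are carriers in (C) and (C&L). Let $n'$ be the number of carriers.

### C.2. Example matrices

Fix a positive multiple $m$ of 12, an integer $s\ge1$ and $h\in(0,1]$. Cut a path with $ms$ vertices into consecutive *cells* $I_1,\dots,I_m$ of size $s$. Let $\partial$ be the difference matrix of the path. Put $\Lambda=\frac14\partial^\top\partial\preceq I$, and let $J$ be the projector onto $\mathbf 1^\perp$.

Side 1 *omits* the cells with index $0\bmod4$, and side 2 omits those with index $2\bmod4$. The remaining cells of a side form maximal intervals of at most three cells, called its *blocks*. Let $P_j$ be the projector that subtracts the mean on each block of side $j$ and vanishes on the cells it omits.

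**Lemma C.1.** *We have $\Lambda\succeq J/(ms)^2$, $\ P_j\preceq9s^2\Lambda$, and $P_1+P_2\succeq J/m^2$.*

*Proof.* The Laplacian of a path with $\nu\ge2$ vertices has spectral gap at least $4/\nu^2$. Applied to the whole path and to each block, this gives the first two claims.

Let $\operatorname{Var}(B)$ be the sum of squared deviations of $x$ from its mean on $B$. It is monotone under inclusion. Let $a_i$ be the mean on $I_i$ and $\bar a$ the overall mean. Every pair of adjacent cells lies in a block, and a block contains at most two such pairs. Hence
$$
\begin{aligned}
2x^\top(P_1+P_2)x&\ge\sum_{i<m}\operatorname{Var}(I_i\cup I_{i+1})\ge\sum_i\operatorname{Var}(I_i)+\frac s2\sum_{i<m}(a_i-a_{i+1})^2\\
&\ge\sum_i\operatorname{Var}(I_i)+\frac{2s}{m^2}\sum_i(a_i-\bar a)^2\ge\frac2{m^2}\|Jx\|^2.\qquad∎
\end{aligned}
$$

Let $B_j=\frac12\operatorname{col}(\frac12\partial,\sqrt h\,P_j)$. Then $B_j^\top B_j=\frac14(\Lambda+hP_j)\preceq\frac12I$, and $\ker B_j=\operatorname{span}\mathbf 1$. Let $\ell$ and $r$ be the indicators of the first and last thirds of the path, scaled to unit length.

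We now define the constraints, all with zero right-hand sides. We also define two orthonormal linear functionals, $\mathrm{in}$ and $\mathrm{out}$, of a carrier's variable.

**Shared variable constraints.** Take $h=1$ and $\widetilde C_i=B_j$ for $i\in\mathcal V_j$. Let $\mathrm{in}=\langle\ell,\cdot\rangle$ and $\mathrm{out}=\langle r,\cdot\rangle$. Lemma C.1 gives
$$\operatorname{avg}H_i\succeq\frac{J}{8m^2},\qquad H_i\succeq\frac{J}{4m^2s^2}\quad\text{for active }i. \tag{2}$$
Consequently
$$\kappa(t)\le\min\{16m^2,\ 1+4m^2s^2/t^2\}. \tag{3}$$

**Coupled and local constraints.** Take $h=1$, $C_j=B_j$ and $A_1=-A_2=I/\sqrt2$, with the same functionals. Write $x_{1,2}=y\pm v$ and $\Phi_j=\Phi_t(B_j^\top B_j)$. The quadratic form in Definition 4.1 is
$$\Psi=2\|v\|^2+\|x_1\|_{\Phi_1}^2+\|x_2\|_{\Phi_2}^2.$$
Since $\Phi_j\preceq I$, we have $\|y\|_{\Phi_1+\Phi_2}^2\le2\Psi$. If $x\perp\mathcal F_0$, then $y\perp\mathbf 1$. So $\|x\|^2=2\|y\|^2+2\|v\|^2\le3\kappa_S(t)\Psi$, where $\kappa_S$ is the profile in (3). Thus (3) holds here with an extra factor 6.

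**Coupled constraints.** Put $\sigma=\sqrt h/m$ and take $A_i=(B_j^\top\ \ \sigma\ell\ \ {-\sigma r})$ for $i\in\mathcal V_j$. Let $\mathrm{in}$ and $\mathrm{out}$ be the last two coordinates.

Lemma C.1 gives $S\succeq\sigma^2(J/8+\ell\ell^\top)$. The cosine between $\ell$ and $\mathbf 1$ is $1/\sqrt3$, so $\|z\|^2\le7\|Jz\|^2+6\langle\ell,z\rangle^2$ for all $z$. Together with the test vector $\mathbf 1$, this yields
$$\sigma^2/56\le\mu\le\sigma^2. \tag{4}$$
For active $i,i'$, the bounds $P_j\preceq I$ and $P_j\preceq9s^2\Lambda$ give
$$H_{i'}\preceq H_i+hI,\qquad H_{i'}\preceq(1+9hs^2)H_i. \tag{5}$$
Hence $S\preceq\big(u^{-2}+9h\min\{1,s^2/u^2\}\big)(I+u^2H_i)$ for every active $i$. Therefore
$$\kappa(t)=O\Big(\frac{m^2}{hu^2}+m^2\min\{1,s^2/u^2\}\Big). \tag{6}$$

**A common property.** In each of the three cases there is $\omega\in[2,18]$ such that:

> (∗) At a feasible point, the means of $\mathrm{in}$ and $\mathrm{out}$ over the carriers have a common value $\xi$. Given $\xi$, the least possible mean of $\|x_i\|^2$ is $\omega\xi^2$. It is attained at a point with $\mathrm{in}(x_i)=\mathrm{out}(x_i)=\xi$ for all carriers.

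For (S) and (C&L), all $x_i$ equal one constant vector, and $\omega=3$.

For (C), the inner product of the constraint with $\mathbf 1$ shows that the two means agree. Replacing the last two coordinates by their means preserves feasibility and does not increase the norm. The same holds for replacing the other coordinates by their means $v_1,v_2$ over each side. The constraint then reads $B_1^\top v_1+B_2^\top v_2=2\sigma\xi(r-\ell)$. Since $\sum_jB_j^\top B_j\succeq\sigma^2J/4$, its least-norm solution has $\|v_1\|^2+\|v_2\|^2\le32\xi^2$. So $\omega\le2+16$.

### C.3. Example functions

Take the direct sum of $N=\lfloor T/37\rfloor$ copies of the constraints. The assumptions on $\varepsilon$ ensure $N\ge4$. For a carrier's variable, define
$$\rho(x_i)=\big(\mathrm{in}_a(x_i)-\mathrm{out}_{a-1}(x_i)\big)_{a=1}^N=\Gamma x_i-e_1,$$
where $a$ numbers the copies and $\mathrm{out}_0=1$. The rows of $\Gamma$ are orthogonal, and $\|\Gamma\|^2\le2$.

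Pad $\Gamma^\top\Gamma$ and all constraint matrices with zeros, so that they become $d\times d$ matrices over one index set. The new variables are unconstrained and do not enter $\rho$. Neither the direct sum nor the padding changes the profile.

**Smooth case.** Give every carrier the function
$$f_i(x_i)=\tfrac12\|x_i\|^2+\tfrac{\kappa_f-1}4\|\rho(x_i)\|^2,$$
which is 1-strongly convex and $\kappa_f$-smooth. By (∗) and Jensen's inequality, the solution has $\mathrm{out}_a(x_i^*)=\xi_a$, where $\xi$ minimizes
$$\frac\omega2\sum_{a=1}^N\xi_a^2+\frac{\kappa_f-1}4\sum_{a=1}^N(\xi_a-\xi_{a-1})^2,\qquad\xi_0=1.$$
The minimizer is
$$\xi_a=\frac{\cosh((N+\frac12-a)\theta)}{\cosh((N+\frac12)\theta)},\qquad\cosh\theta=1+\frac\omega{\kappa_f-1}.$$
Here $\theta\le9/\sqrt{\kappa_f}$, so
$$\xi_N^2\ge e^{-2N\theta}\ge\sqrt\varepsilon. \tag{7}$$
From $F(x^*)\le F(0)$ we get $\|x^*\|^2\le n'\kappa_f/2$. Also $\|\nabla F(0)\|\le\kappa_f\sqrt{n'}/2$. Thus $R^2=2n'\kappa_f$ satisfies both requirements of Section 2.1.

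**Nonsmooth case.** Take $f_i(x_i)=\|\rho(x_i)\|$. The optimal value is 0, attained with $\xi_a=1$ for all $a$. We may take $M=\sqrt{2n'}$ and $R=\sqrt{18n'N}$.

Rescaling $F$ and $x$ gives any prescribed values of $R$ and of $\mu_f$ or $M$.

### C.4. Removing the span assumption

Take an integer $q$ and a Haar-distributed orthogonal matrix $U$ on $\mathbb R^d\otimes\mathbb R^q$. Replace every matrix $X$ by $U(X\otimes I)U^\top$, and replace $\rho$ by
$$\rho^U(x)=(\Gamma\otimes I)U^\top x-e_1\otimes e_1.$$
This *rotated instance* has the same profile and parameters. In the smooth case its solution has components $U(x_i^*\otimes e_1)$.

We give the algorithm the vector $U(\Gamma^\top e_1\otimes e_1)$ for free. A query to $f_i$ can then be answered with one multiplication by the rotated $\Gamma^\top\Gamma$.

Consider a centralized algorithm that works in steps. In each step it submits a batch of vectors to some of the rotated matrices, and then receives the products. Define a subspace $E\subseteq\mathbb R^d$ as follows. Initially $E=\operatorname{span}(\Gamma^\top e_1)$. A step replaces $E$ by $E+\sum_XXE$, summed over the matrices used in that step.

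The next lemma is in the spirit of the block Krylov reduction of Chewi et al. (2023).

**Lemma C.2.** *Suppose that at most $Q$ vectors are submitted or output, and that $q\ge8dQ$. With probability at least $5/6$ there is $w\in\mathbb R^q$, with $w_1=1$ and $\|w\|\le2$, such that $V=(I\otimes w^\top)U^\top$ maps every output into the final subspace $E$.*

*Proof.* Fix the algorithm's seed. Draw independent standard Gaussian vectors $g_1,\dots,g_Q\in\mathbb R^d\otimes\mathbb R^q$. Each has $d$ components in $\mathbb R^q$.

We sample $U$ gradually, maintaining a subspace $Z\subseteq\mathbb R^q$ that starts at zero. The invariant is that $U$ has been revealed on
$$\mathcal H=E\otimes e_1+\mathbb R^d\otimes Z,$$
and is conditionally uniform among the orthogonal extensions of the revealed map.

A submitted or output vector $v$ is determined by what has been revealed. Write $v=v'+v''$ with $v'\in U\mathcal H$ and $v''\perp U\mathcal H$. Conditionally, $U^\top v''$ is uniform on a sphere in $\mathcal H^\perp$. We may therefore generate it by rescaling $P_{\mathcal H^\perp}g$, where $g$ is the next unused Gaussian vector. Add the components of $g$ to $Z$ and reveal $U$ on the enlarged $\mathcal H$. Now $U^\top v\in\mathcal H$, and the invariant holds.

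After treating all vectors of a batch, update $E$ and reveal $U$ on the new $\mathcal H$. This determines the answers, because $X\otimes I$ maps $E\otimes e_1+\mathbb R^d\otimes Z$ into $XE\otimes e_1+\mathbb R^d\otimes Z$.

Let $\bar Z\supseteq Z$ be the span of all components of $g_1,\dots,g_Q$. Then $\mathbb E\|P_{\bar Z}e_1\|^2=dQ/q\le1/8$. By Markov's inequality, $z=P_{\bar Z^\perp}e_1$ has $\|z\|^2\ge1/4$ with probability at least $5/6$. Take $w=z/\|z\|^2$. ∎

The map $V$ has norm at most 2 and sends $U(x\otimes e_1)$ to $x$. Applied at every carrier, it sends feasible points to feasible points. Moreover $\rho(Vx)=(I\otimes w^\top)\rho^U(x)$.

### C.5. Bounding accuracy

**Lemma C.3.** *An algorithm that solves all rotated instances with parameters $(m,s,h)$ satisfies*
$$\min\{N_W/D,\ N_M\}+N_M/s=\Omega(mT).$$

*Proof.* **Step 1: ordering the calls.** Divide the phases into at most $N_W/D+1$ epochs of $D$ phases each, adding empty phases at the end if necessary. Within an epoch, first execute its phase $a=0,\dots,D-1$ at the nodes within distance $D-1-a$ of $\mathcal V_1$. These actions depend only on one another and on earlier epochs. They include all actions of $\mathcal V_1$ and none of $\mathcal V_2$. Then execute the rest of the epoch.

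Nodes act independently within a phase. We may therefore batch their first multiplications, then their second ones, and so on, with the queries to $f_i$ in between.

The result is a centralized algorithm with at most $2N_M$ batches of constraint multiplications. Its steps form *runs*, each using the constraint matrices of only one side. After merging runs without such multiplications into their neighbours, there are at most $2\min\{N_W/D,N_M\}+2$ runs.

**Step 2: measuring progress.** Lay the $N$ paths end to end and give each index a position on this line:

- an index belonging to a vertex gets the position of that vertex;
- a row of $\partial$ gets the position of the left end of its edge;
- in (C), the coordinates $\mathrm{in}$ and $\mathrm{out}$ get the first and last position of their copy.

The *front* is the largest position in the support of $E$. It starts in the first third of the first copy.

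Let $I$ be a cell in a middle third that is omitted by side $j$. Consider a nonzero entry of a matrix available in a run of that side, joining positions $a<b$ with $[a,b]\cap I\ne\emptyset$. It cannot come from $P_j$, whose blocks avoid $I$. It cannot come from $\ell$, $r$ or $\Gamma^\top\Gamma$, whose links do not meet a middle third. So it comes from $\partial$, and $b=a+1$. A run of side $j$ that takes the front across $I$ must therefore spend a separate batch of constraint multiplications to reach each of its $s$ positions.

The middle thirds split into $Nm/12$ groups of four consecutive cells. Each group contains a cell omitted by each side. If the front passes a group, then either a run ends with the front inside the group, or a single run crosses it and spends $s$ batches there. Hence $\mathrm{out}_N$ vanishes on the final $E$ unless
$$\frac{Nm}{12}\le2\min\{N_W/D,N_M\}+2+\frac{2N_M}s. \tag{8}$$
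Since $N\ge4$, inequality (8) implies the lemma.

**Step 3: the error.** Suppose that (8) fails. On the event of Lemma C.2, the vectors $y_i=V\hat x_i$ satisfy $\mathrm{out}_N(y_i)=0$.

In the smooth case, every carrier then has error at least $\xi_N/2$. By (7) and $\varepsilon\le c\kappa_f^{-2}$,
$$\|\hat x-x^*\|^2\ge\frac{n'\sqrt\varepsilon}4=\frac{R^2\sqrt\varepsilon}{8\kappa_f}>\varepsilon R^2.$$

In the nonsmooth case, success would give $F(y)\le2\varepsilon$ and $M\operatorname{dist}(y,\mathcal F)\le2\varepsilon$ in the unrotated instance. Let $y'$ be the projection of $y$ onto $\mathcal F$, with values $\xi_a$ as in (∗). Then $F(y')\le4\varepsilon$ and $|\xi_N|\le\|y-y'\|/\sqrt{n'}\le2\varepsilon/n'$. By Jensen's inequality and Cauchy–Schwarz,
$$F(y')\ge n'\Big(\sum_a(\xi_a-\xi_{a-1})^2\Big)^{1/2}\ge\frac{n'(1-|\xi_N|)}{\sqrt N}.$$
Thus $\varepsilon\ge n'/(6\sqrt N)=MR/(36N)$, which contradicts $N\le T/37$.

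In both cases the algorithm fails with probability at least $5/6$ over $U$ and its seed. It therefore does so for some fixed $U$, contrary to the hypothesis. ∎

### C.6. Completing the proofs

**Theorem 4.4.** Take $D=\Delta$. For an integer $s\ge1$, let $m=12\lceil\sqrt{k(s)}\rceil$. Admissibility gives
$$k(t)\ge k(s)\min\{1,s^2/t^2\},\qquad k(t)\ge k(1)/t^2.$$
By (3), the instances for (S) and (C&L) have profile $O(k)$.

For (C), take $h=k(s)/k(1)$. Then (6) gives $\kappa(t)=O(k(u))$. By (4), $\mu\le1/k(1)$. So either $u=t$ or $t>u\ge\sqrt{k(1)}$, and in both cases $k(u)=k(t)$.

Put $a=N_W/(\Delta T)$ and $b=N_M/T$. Lemma C.3 gives an absolute $c_1>0$ with
$$\min\{a,b\}+b/s\ge2c_1\sqrt{k(s)}. \tag{9}$$
After halving $c_1$, this holds for all real $s\ge1$, because $k(\lceil s\rceil)\ge k(s)/4$.

Taking $s=1$ gives $b\ge c_1\sqrt{k(1)}$. The function $t\sqrt{k(t)}$ is continuous and unbounded, so some $t\ge1$ has $b=c_1t\sqrt{k(t)}$. Taking $s=t$ in (9) gives $a\ge c_1\sqrt{k(t)}$. ∎

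**Corollary 4.5.** In part 1, $\kappa(1)\le2\alpha$ and $\kappa(\sqrt\gamma)\le2$. In part 2, $\kappa(1)\le2\alpha$, and $S\preceq\beta H_i$ gives $\kappa(\sqrt\alpha)\le1+\beta$. Theorem 4.3 gives the stated pairs.

For the lower bounds, take $h=1$ and the largest multiple $m$ of 12 with $56m^2\le\alpha$. Take $s=\lfloor\sqrt{\gamma/\alpha}\rfloor$ in part 1 and $s=\lfloor\sqrt{\beta/10}\rfloor$ in part 2. By (2), (4) and (5), the instances belong to the stated classes. Lemma C.3 gives $N_W=\Omega(\Delta mT)$ or $N_M=\Omega(msT)$. ∎

**Theorem 5.1.** The argument above already covers the nonsmooth convex case. For the strongly convex case, scale that instance to $R=\sqrt{2\varepsilon/\mu_f}$ and add $\frac{\mu_f}2\|x\|^2$. The new optimal value is at most $\varepsilon$. An $\varepsilon$-solution of the new problem is thus a $2\varepsilon$-solution of the old one, for which $MR/(2\varepsilon)=\Theta(M/\sqrt{\mu_f\varepsilon})$.

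Finally, consider (S) or (C) on a path with $3\mid n$. Take constant $k$, and let the sides be the outer thirds. Then $D=\Theta(\sqrt{\kappa_W})$ and $\hat\kappa\le\frac32\kappa(1)=O(k)$. The proof of Theorem 4.4, with $D$ in place of $\Delta$, gives the bounds stated after Theorem 5.1. ∎
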